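# Rademacher type and the complexity of finite-sum accretive inclusions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the inclusion $0\in\frac1n\sum_{i=1}^nA_ix+Bx$ in a Banach space $E$. Each $A_i$ is $L$-Lipschitz, $B$ is m-accretive, and the whole sum is accretive and has a zero within a known distance $D$ of the starting point. If $E$ has Rademacher type $p$, a randomized forward-backward method with memory reaches residual $\varepsilon$ with $O(n+n^{1/p}LD/\varepsilon)$ evaluations of single summands, up to logarithmic factors. No smoothness or uniform convexity is needed. Conversely, if $E$ is infinite-dimensional and $p_E$ is the supremum of its types, every randomized method needs $\Omega(n+n^{1/p_E}LD/\varepsilon)$ evaluations on some such problem in a finite-dimensional subspace of $E$, provided $LD/\varepsilon\ge2$. We also obtain strong convergence with high probability in uniformly smooth spaces, and complexity bounds for stochastic inclusions and fixed point problems.

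2020 *Mathematics Subject Classification.* 47H06, 47J25, 46B07, 65Y20.

*Key words and phrases.* Accretive operators, forward-backward splitting, Rademacher type, variance reduction, oracle complexity.

## 1. Introduction

The zeros of an m-accretive operator $B$ are the fixed points of its resolvent $J_r^B=(I+rB)^{-1}$. For a sum $A+B$, the forward-backward method [12] combines this resolvent with an explicit step in $A$. Qin, Ansari and Yao [17] studied the viscosity version
$$y_t=(1-\alpha_t)x_t+\alpha_tf(x_t),\qquad x_{t+1}=J^B_{r_t}(y_t-r_tAy_t+e_t).$$
They proved strong convergence in $q$-uniformly smooth spaces for inverse strongly accretive $A$, summable errors $e_t$ and suitable parameters. Their first application is to a finite family of operators. After rescaling, this is the problem
$$0\in Ax+Bx,\qquad A=\frac1n\sum_{i=1}^nA_i. \tag{1.1}$$

Let $L$ be a Lipschitz constant of the $A_i$, let $D$ bound the distance from the starting point to a solution, and put $\kappa=LD/\varepsilon$. When the forward-backward mapping is nonexpansive for a step of order $1/L$, anchored iterations reach residual $\varepsilon$ in $O(\kappa)$ steps [19]; see [7] for such rates for resolvent iterations with errors of order $t^{-2}$. Each step evaluates the whole family, so the cost is $O(n\kappa)$. One would like to use the error term to replace the sum by a small sample.

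In Hilbert spaces this is possible. Cai, Alacaoglu and Diakonikolas [4] obtained the cost $n+\sqrt n\,\kappa$ up to logarithms; see also Zhou [23]. For operators given as expectations, the optimal order in Hilbert spaces is $\varepsilon^{-2}$, again up to logarithms [5, 20]. These results do not transfer by renorming, because a change of norm destroys accretivity.

Less is known for other norms. For stochastic nonexpansive mappings on finite-dimensional normed spaces, Bravo and Contreras [3] proved an upper bound of order $\varepsilon^{-5}$, and a lower bound of order $\varepsilon^{-3}$ for a class of methods containing the averaged iterations. In spaces with an equivalent 2-uniformly smooth norm, Diakonikolas [6] obtained the order $\varepsilon^{-3}$ for samples that are Lipschitz in mean square, and $\varepsilon^{-2}$ for nonexpansive samples. See [10, 11] for Markovian sampling and for Bellman operators.

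We show that the cost of (1.1) is governed by the Rademacher type of the space. We assume that the $A_i$ are Lipschitz, that $B$ is m-accretive and that $A+B$ is accretive. Let $N_E(n,\kappa)$ be the least worst-case number of evaluations needed by randomized methods for such problems in closed subspaces of $E$. If $E$ is infinite-dimensional and has type $p$, then for $\kappa\ge2$
$$\frac1{500}\big(n+n^{1/p_E}\kappa\big)\le N_E(n,\kappa)\le c\,\big(n+T_p\,n^{1/p}\kappa\big)\log^6(2\kappa). \tag{1.2}$$
Here $T_p$ is the type constant, $p_E$ is the supremum of the types of $E$, and $c$ is absolute. Thus the optimal exponent of $n$ in the second term is $1/p_E$ in every infinite-dimensional Banach space. It does not change under renorming, although the class of problems does.

For stochastic nonexpansive mappings on spaces of type 2, the same method lowers the order $\varepsilon^{-5}$ above to $\varepsilon^{-3}$. For mean-square Lipschitz samples that can be evaluated at two points, it lowers $\varepsilon^{-3}$ to $\varepsilon^{-2}$.

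The upper bound rests on a mean value iteration in the sense of Mann [13], with an anchor as in Halpern [8]. It averages the past over all dyadic time scales. This keeps its steps short under errors that are smaller than the step bound by only a squared logarithm. Along such a path, $A$ can be tracked by sampled differences [16] arranged in a binary tree, a device used in [2]. The lower bound uses hidden directions, as in [15, 21], placed on the tree of words in $n$ letters. A method can then discover only the subsequences of its own list of queries.

Section 2 contains the definitions and lemmas. Section 3 contains the proof of (1.2), followed by the applications.

## 2. Preliminaries

All spaces are real. An operator $B\subset E\times E$ is *accretive* if
$$\|x-y\|\le\|x-y+\lambda(x'-y')\|\qquad\text{for all }x'\in Bx,\ y'\in By,\ \lambda>0.$$
It is *m-accretive* if, in addition, $I+\lambda B$ is onto for some, equivalently every, $\lambda>0$. Its resolvents $J_\lambda^B:E\to D(B)$ are then nonexpansive. If $F$ is nonexpansive, then $I-F$ is accretive.

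For $1\le p\le2$, the space $E$ has *type $p$* with constant $T_p\ge1$ if
$$\Big(\mathbb E\Big\|\sum_j\epsilon_jx_j\Big\|^p\Big)^{1/p}\le T_p\Big(\sum_j\|x_j\|^p\Big)^{1/p}$$
for all finite families $\{x_j\}$, where the $\epsilon_j$ are independent random signs. We write $p'=p/(p-1)$ and $p_E=\sup\{p:E\text{ has type }p\}$.

Every space has type 1. A $q$-uniformly smooth space has type $q$, as one sees by averaging Xu's inequality [22] over signs. For $s<\infty$, the space $L^s$ has type $\min\{s,2\}$, and $\ell_\infty^d$ has type 2 with $T_2=O(\sqrt{\log 2d})$. There are nonreflexive spaces of type 2 [9].

**Lemma 2.1.** [14] *Let $E$ be infinite-dimensional and $p=p_E$. For all $d\in\mathbb N$ and $\tau>0$, some subspace of $E$ can be identified linearly with $\mathbb R^d$ so that $\|x\|_p\le\|x\|\le(1+\tau)\|x\|_p$.*

**Lemma 2.2.** [18] *Let $E$ be uniformly smooth and let $M$ be m-accretive with $M^{-1}(0)\neq\emptyset$. For every $x\in E$, $J_\lambda^Mx\to Qx$ in norm as $\lambda\to\infty$, where $Q$ is the sunny nonexpansive retraction of $E$ onto $M^{-1}(0)$.*

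The next lemma is the median device of [15].

**Lemma 2.3.** *Let $E$ have type $p>1$. Let $Z$ be a strongly measurable random vector with $\mathbb E\|Z-a\|^p\le b^p$ for some $a\in E$ and a known $b>0$. Given $\theta>0$ and $\delta\in(0,1)$, one can compute from*
$$\lceil8\ln(1/\delta)\rceil\cdot\lceil(24T_pb/\theta)^{p'}\rceil$$
*independent copies of $Z$ a point that lies within $\theta$ of $\mathbb EZ$ with probability at least $1-\delta$.*

*Proof.* Call the two factors $\ell$ and $m$. By symmetrization, the mean $\bar Z$ of $m$ copies satisfies
$$\mathbb E\|\bar Z-\mathbb EZ\|\le2T_pb\,m^{-1/p'}\le\theta/12.$$
So $\bar Z$ is within $\theta/3$ of $\mathbb EZ$ with probability at least $3/4$. Form $\ell$ independent means. By Hoeffding's inequality, more than half of them are this accurate with probability at least $1-e^{-\ell/8}\ge1-\delta$.

Return the first mean that is within $2\theta/3$ of more than half of the means, or the first mean if none qualifies. On the event above some mean qualifies, and every qualifying mean is within $2\theta/3$ of an accurate one. □

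**Lemma 2.4.** *Let $C\subset E$ be closed, let $B$ be m-accretive with $D(B)\subset C$, and let $A:C\to E$ be $L$-Lipschitz with $A+B$ accretive. Put $r=1/(2L)$. Then $A+B$ is m-accretive, and $J_r^{A+B}y$ is the fixed point of the $\frac12$-contraction $z\mapsto J_r^B(y-rAz)$ of $C$.*

*Proof.* For every $y\in E$ this contraction has a fixed point $z$, and $y\in z+r(A+B)z$. □

For an integer $k\ge7$, put
$$\mu=2^{-k},\qquad\rho=2^{-\mu/4},\qquad\omega_i=\frac{2^{-i}}k\quad(1\le i\le k),\qquad\omega_0=1-\sum_{i=1}^k\omega_i .$$
Given points $x_t$ with $x_t=u$ for all $t\le0$, define
$$\bar x_t^{\,i}=2^{-i}\sum_{s=1}^{2^i}x_{t-s},\qquad y_t=\mu u+(1-\mu)\sum_{i=0}^k\omega_i\bar x_t^{\,i}. \tag{2.1}$$
The following stability estimate holds in every Banach space.

**Lemma 2.5.** *Let $S:E\to E$ be nonexpansive with a fixed point $x^*$ such that $\|u-x^*\|\le D$. Let $v$ be the unique solution of $v=S(\mu u+(1-\mu)v)$. Suppose that*
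$$\|x_t-Sy_t\|\le D\rho^t/k^2\qquad(1\le t\le t_1). \tag{2.2}$$
*Then:*

(a) $\|x_t-x_{t-1}\|\le11D\rho^t$ *for $t\le t_1$;*

(b) $\|x_t-v\|\le2D\rho^t/(\mu k^2)$ *for $t\le t_1$;*

(c) *if $t_1=4k2^k$, then* $\|x_{t_1}-y_{t_1}\|\le30\mu D$.

*Proof.* Put $c_i=(1-\mu)\omega_i\rho^{-2^i}$. We have $\sum_i\omega_i2^i\le2$, and $2^x\le1+x$ on $[0,1]$. Hence
$$\sum_{i=0}^kc_i\le(1-\mu)\Big(1+\frac\mu2\Big)\le1-\frac\mu2,\qquad c_i\ge\frac34\omega_i,\qquad\rho^{-2^k}\le\frac65. \tag{2.3}$$

(a) Let $V_j=D\big(3+8(k-j)/k\big)$. We prove by induction on $t\le t_1$ that
$$\|x_t-x_{t-2^j}\|\le2^jV_j\rho^t\qquad(0\le j\le k). \tag{2.4}$$
The case $j=0$ is (a). Write $l=2^j$. For $t\le0$ the left side vanishes. For $t\ge1$, the bound $\|Su-u\|\le2D$ gives
$$\|x_t-u\|\le\|y_t-u\|+\tfrac94D\le\max_{s<t}\|x_s-u\|+\tfrac94D .$$
So $\|x_t-u\|\le\frac94Dt$. Since $\frac94\cdot\frac65\le3$, this proves (2.4) when $1\le t\le l$.

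Let $t>l$. For $i\le j$, the induction hypothesis gives
$$\|\bar x_t^{\,i}-\bar x_{t-l}^{\,i}\|\le2^{-i}\sum_{s=1}^{2^i}\|x_{t-s}-x_{t-s-l}\|\le lV_j\rho^{t-2^i}.$$
For $i>j$ the two averages overlap, and
$$\|\bar x_t^{\,i}-\bar x_{t-l}^{\,i}\|=2^{-i}\Big\|\sum_{s=1}^{l}(x_{t-s}-x_{t-s-2^i})\Big\|\le lV_i\rho^{t-2^i}.$$
The errors (2.2) at times $t$ and $t-l$ add up to at most $3D\rho^t/k^2$. Therefore
$$\frac{\|x_t-x_{t-l}\|}{l\rho^t}\le\frac{3D}{k^22^j}+\sum_{i=0}^kc_iV_{\max\{i,j\}}.$$
If $j<k$, the last sum is at most
$$V_j-c_{j+1}(V_j-V_{j+1})\le V_j-\frac34\cdot\frac{2^{-j-1}}k\cdot\frac{8D}k=V_j-\frac{3D}{k^22^j}.$$
If $j=k$, it is at most $V_k-\frac32\mu D\le V_k-3D/(k^22^k)$. This proves (2.4).

(b) The equation for $v$ gives $\|v-x^*\|\le D$, so $\|u-v\|\le2D$. Put $\Gamma=2D/(\mu k^2)$. Since $\Gamma\ge2D$, the claim holds for $t\le0$. For $t\ge1$, induction and (2.3) yield
$$\|x_t-v\|\le\rho^t\Big(\frac D{k^2}+\Big(1-\frac\mu2\Big)\Gamma\Big)=\Gamma\rho^t .$$

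(c) At $t=t_1$ we have $\rho^t=\mu$. By (b), $\|x_t-u\|\le3D$. By (a), $\|x_t-\bar x_t^{\,i}\|\le\frac65\cdot11\cdot2^i\mu D$. Hence
$$\|x_t-y_t\|\le3\mu D+\tfrac{66}5\mu D\sum_i\omega_i2^i\le30\mu D.\qquad\square$$

## 3. Main results

The standing assumption is as follows.

**(H)** $C\subset E$ is closed, $B$ is m-accretive with $D(B)\subset C$, $A:C\to E$ is $L$-Lipschitz, and $A+B$ is accretive. A point $u\in C$ and a number $D>0$ are given, and $\|u-x^*\|\le D$ for some zero $x^*$ of $A+B$.

We call $x\in D(B)$ an *$\varepsilon$-solution* if $\operatorname{dist}(0,Ax+Bx)\le\varepsilon$.

Let $\kappa=LD/\varepsilon\ge1$, and let $k$ be the least integer with $2^k\ge80\kappa$. Put $r=1/(2L)$ and $K=8k^22^k$. Start from $z_0=u$ and $x_t=u$ for $t\le0$. For $h=0,\dots,K-1$, let $t(h)=1+\lfloor h/(2k)\rfloor$ and
$$z_{h+1}=J_r^B\big(y_{t(h)}-rg_h\big). \tag{3.1}$$
Here $y_t$ is given by (2.1) with $x_t=z_{2kt}$ for $t\geq1$, and $g_h$ is an estimate of $Az_h$. The output is $z_K$.

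**Theorem 3.1.** *Let $E$ have type $p\in[1,2]$. Assume* (H)*, where $A=\frac1n\sum_{i=1}^nA_i$ and*
$$\frac1n\sum_{i=1}^n\|A_ix-A_iy\|^p\le L^p\|x-y\|^p\qquad(x,y\in C).$$
*Let $\kappa\ge1$ and $0<\delta\le\frac12$. The estimates $g_h$ can be formed from at most*
$$c\,\big(n+T_p\,n^{1/p}\kappa\big)\log^6(2\kappa/\delta)$$
*evaluations of single operators $A_i$, with $c$ absolute, so that the following holds with probability at least $1-\delta$: the point $z_K$ is an $\varepsilon$-solution, and*
$$\|z_K-J^{A+B}_{r2^k}u\|\le2D/k^2. \tag{3.2}$$
*The resolvent of $B$ is evaluated $K=O(\kappa\log^2(2\kappa))$ times.*

*Proof.* Put $R_h=D\rho^{t(h)}$. By (2.3),
$$R_{h'}\le\tfrac65R_h\qquad(0\le h-h'\le2^k). \tag{3.3}$$
We call the index $h$ *accurate* if $\|g_h-Az_h\|\le LR_h/(2k^2)$.

*Step 1. If the indices $0,\dots,h$ are accurate, then*
$$\|z_{h+1}-z_h\|\le17R_h. \tag{3.4}$$

Let $S=J_r^{A+B}$. We argue by induction on $t$, and prove (2.2) along the way. Suppose that (2.2) holds up to time $t-1$. Apply Lemma 2.5(a) to the sequence $\dots,x_{t-2},x_{t-1},Sy_t$. This gives $\|Sy_t-x_{t-1}\|\le11D\rho^t$.

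Put $d_s=\|z_{2k(t-1)+s}-Sy_t\|$ for $0\le s\le2k$. As long as the indices are accurate, Lemma 2.4 gives
$$d_{s+1}\le\frac{d_s}2+\frac{D\rho^t}{4k^2},\qquad\text{so}\qquad d_s\le\Big(11\cdot2^{-s}+\frac1{2k^2}\Big)D\rho^t .$$
Thus $d_s+d_{s+1}\le17D\rho^t$, which gives (3.4). Also $d_{2k}\le D\rho^t/k^2$, which is (2.2) at time $t$.

*Step 2. If all indices are accurate, then $z_K$ has the required properties.*

Let $t=4k2^k$, so that $z_K=x_t$ and $\rho^t=\mu$. The point $v$ of Lemma 2.5 satisfies $\mu(u-v)\in r(A+B)v$, that is, $v=J^{A+B}_{r/\mu}u$. So (3.2) is Lemma 2.5(b).

By (3.1), $(y_t-z_K)/r-g_{K-1}\in Bz_K$. Lemma 2.5(c) and (3.4) give
$$r\operatorname{dist}(0,Az_K+Bz_K)\le\|y_t-z_K\|+\tfrac12\|z_K-z_{K-1}\|+r\|Az_{K-1}-g_{K-1}\|\le39\mu D .$$
The residual is therefore at most $78LD2^{-k}\le\varepsilon$.

*Step 3. The estimates.*

For $p=1$ take $g_h=Az_h$. This costs $nK$ evaluations and finishes the proof.

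Let $p>1$, fix an integer $\nu\in[0,k]$, and put $\theta_h=LR_h/(4k^3)$. If $2^\nu$ divides $h$, compute $g_h=Az_h$ exactly; we call this a *refresh*. Otherwise let $2^j$ be the largest power of two dividing $h$, so that $j<\nu$, and put $h'=h-2^j$. Apply the procedure of Lemma 2.3, with new samples, to
$$Z=A_\xi z_h-A_\xi z_{h'},\qquad\xi\text{ uniform on }\{1,\dots,n\}.$$
Use $b=21\cdot2^jLR_h$, accuracy $\theta_h$ and failure probability $\delta/K$. Call the result $\Delta_h$ and set $g_h=g_{h'}+\Delta_h$.

Say that $h$ *succeeds* if it is a refresh or $\|\Delta_h-(Az_h-Az_{h'})\|\le\theta_h$. The map $h\mapsto h'$ deletes the last nonzero binary digit. It therefore leads to a refresh in at most $\nu$ steps, through indices within $2^\nu$ of $h$. If $0,\dots,h$ succeed, then (3.3) gives
$$\|g_h-Az_h\|\le\tfrac65(k+1)\theta_h\le LR_h/(2k^2), \tag{3.5}$$
so $h$ is accurate. This count leaves room for an error $\theta_h$ at each refresh $h$, which we use later.

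Now condition on the past, and suppose that $0,\dots,h-1$ have succeeded and that $h$ is not a refresh. By (3.3) and (3.4), $\|z_h-z_{h'}\|\le21\cdot2^jR_h$. Hence $\mathbb E\|Z\|^p\le b^p$, and $h$ fails with conditional probability at most $\delta/K$. So all indices succeed with probability at least $1-\delta$.

*Step 4. The cost.*

Put $\Lambda=2016\,T_pk^3$ and $\ell=\lceil8\ln(K/\delta)\rceil$. An index belonging to a given $j$ uses at most $2\ell(\Lambda2^j)^{p'}$ samples, with two evaluations each. There are at most $K2^{-j}$ such indices. Since $p'\ge2$, all the differences together cost at most
$$4\ell K\Lambda(\Lambda2^\nu)^{p'-1},$$
and they cost nothing if $\nu=0$. The refreshes cost $nK2^{-\nu}$.

Let $\nu$ be the largest integer in $[0,k]$ with $(\Lambda2^\nu)^{p'}\le n$, or $0$ if there is none. The differences then cost at most $4\ell K\Lambda n^{1/p}$. If $\nu=k$, the refreshes cost $8k^2n$. Otherwise $2^{-\nu}<2\Lambda n^{-1/p'}$, and they cost at most $2K\Lambda n^{1/p}$. The total is at most
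$$8k^2n+6\ell K\Lambda n^{1/p}. \tag{3.6}$$
Since $2^k<160\kappa$, this gives the stated bound. □

We turn to the lower bound. A *method* is given the space and the data $C,B,u,n,L,D,\varepsilon$. It learns about the $A_i$ only by choosing a pair $(i,x)$ and receiving $A_ix$. Its queries and its output may be arbitrary measurable functions of the earlier answers and of a random seed.

Define $N_E(n,\kappa)$ as the least $N$ with the following property. For every closed subspace $X$ of $E$, some method with at most $N$ queries finds an $\varepsilon$-solution with probability at least $2/3$, for every problem (1.1) in $X$ that satisfies (H) and has $L$-Lipschitz summands. By scaling, this number depends on $L,D,\varepsilon$ only through $\kappa$.

**Theorem 3.2.** *For every infinite-dimensional Banach space $E$, every $n\ge1$ and every $\kappa\ge2$,*
$$N_E(n,\kappa)\ge\frac1{500}\big(n+n^{1/p_E}\kappa\big).$$
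*The bound already holds for problems with $B=0$ on finite-dimensional subspaces of $E$.*

*Proof.* Write $p=p_E$. The main claim is that, for every integer $m\ge1$,
$$\kappa>16(m+1)n^{1-1/p}\quad\Longrightarrow\quad N_E(n,\kappa)>nm/6. \tag{3.7}$$
Put $N=\lfloor nm/6\rfloor$ and $\tau=1/(4m+2)$.

*Step 1. The operators.*

Let $W$ be the set of words of length at most $m$ in the letters $1,\dots,n$, including the empty word $\varnothing$. Choose an integer $M>3(N+1)|W|(2/\tau)^p$. By Lemma 2.1, $E$ has a subspace $X=(\mathbb R^M)^W$ on which
$$\|x\|_p\le\|x\|\le(1+\tau)\|x\|_p.$$
Write $x_w\in\mathbb R^M$ for the block of $x$ at the word $w$.

For each word choose a label $s_w\in\{1,\dots,M\}$. With $e_1,\dots,e_M$ the unit vectors, put $a_w=n^{-|w|/p}$, $v_w=a_we_{s_w}$ and
$$\phi_w(x)=(1-\tau)\big((1-\tau)a_w-\|x_w-v_w\|_p\big)_+ .$$
We say that $x$ *opens* $w$ if $\phi_w(x)>0$. Define $U_i:X\to X$ by
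$$(U_ix)_{wi}=\phi_w(x)e_{s_{wi}}\qquad(|w|<m),$$
with all other blocks zero. Regard $v_\varnothing$ as a vector supported on the block $\varnothing$, and put
$$F_i=v_\varnothing+n^{1-1/p}U_i,\qquad F=\frac1n\sum_iF_i,\qquad A_i=I-F_i .$$
Then $(Fx)_\varnothing=v_\varnothing$ and $(Fx)_{wi}=(\phi_w(x)/a_w)v_{wi}$. The ranges of the $U_i$ are disjointly supported, so
$$\|Fx-Fy\|_p^p=\|U_ix-U_iy\|_p^p=\sum_{|w|<m}|\phi_w(x)-\phi_w(y)|^p\le(1-\tau)^p\|x-y\|_p^p .$$
Thus $F$ and the $U_i$ are nonexpansive in the norm of $X$. It follows that $A=I-F$ is accretive, and that each $A_i$ is Lipschitz with constant $L=2n^{1-1/p}$.

Solving $x=Fx$ in order of increasing word length gives a zero $x^*$ of $A$ with $x_w^*\in[0,1]v_w$. Since $\sum_wa_w^p=m+1$, assumption (H) holds with $C=X$, $B=0$, $u=0$ and $D=2(m+1)^{1/p}$.

*Step 2. A point that opens at most half of the words of length $m$ is not an $\varepsilon$-solution.*

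Put $d_w=\|x_w-v_w\|_p/a_w$ and $b_w=\|(x-Fx)_w\|_p/a_w$. Then $d_\varnothing=b_\varnothing$, and
$$d_{wi}\le b_{wi}+1-\phi_w(x)/a_w\le b_{wi}+2\tau+d_w .$$
Let $w|j$ denote the prefix of $w$ of length $j$. If $|w|=m$ and $x$ does not open $w$, then $d_w\ge1-\tau$, and so
$$\sum_{j=0}^mb_{w|j}\ge1-(2m+1)\tau=\frac12 .$$
By Hölder's inequality,
$$\|x-Fx\|_p^p=n^{-m}\sum_{|w|=m}\ \sum_{j=0}^mb_{w|j}^p\ge\frac12(m+1)^{1-p}2^{-p}.$$
Consequently $\|Ax\|\ge D/(8(m+1))$. Under the hypothesis of (3.7), this exceeds $\varepsilon=LD/\kappa$.

*Step 3. With $N$ queries, few words are opened.*

Choose the labels independently and uniformly, and fix the seed of the method. We may assume that it makes exactly $N$ queries, with indices $i_1,\dots,i_N$. Define
$$W_0=\{\varnothing\},\qquad W_t=W_{t-1}\cup\{wi_t:w\in W_{t-1},\ |w|<m\}.$$
Consider a modified run in which the $t$-th answer is computed with $\phi_w$ replaced by zero for all $w\notin W_{t-1}$. This answer involves only labels of words in $W_t$. Expose the label of $\varnothing$ at the start, and the labels of $W_t$ at time $t$. Then the $t$-th query is determined by the labels of $W_{t-1}$, and given those, the other labels are independent and uniform. The same holds for the output, which we count as query $N+1$.

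For fixed $\zeta\in\mathbb R^M$ and $a>0$, the inequality $\|\zeta-ae_s\|_p<(1-\tau)a$ forces $\|\zeta\|_p<2a$ and $\zeta_s>\tau a$. It therefore holds for at most $(2/\tau)^p$ values of $s$. So the probability that, for some $t\le N+1$, the $t$-th query opens a word outside $W_{t-1}$ is at most
$$(N+1)|W|(2/\tau)^p/M<1/3 .$$
Outside this event the modified and true runs coincide, and the output opens only words in $W_N$.

Every word in $W_N$ is a subsequence of $i_1\cdots i_N$. The number of those of length $m$ is at most
$$\binom Nm\le(eN/m)^m\le(en/6)^m\le n^m/2 .$$
By Step 2, the probability of success, averaged over labels and seeds, is below $1/3$. Hence it is below $1/3$ for some choice of labels. This proves (3.7).

*Step 4. Conclusion.*

On a line take $L=D=1$ and $u=0$. Let $A_ix=x$ for $i\ne i_0$ and $A_{i_0}x=x-ns$, where $i_0$ and $s\in\{-1,1\}$ are independent and uniform. Since $\varepsilon\le\frac12$, an $\varepsilon$-solution has the sign of $s$. A method with $N$ queries meets $i_0$ with probability at most $N/n$, so it succeeds with probability at most $\frac12+\frac N{2n}$. Thus $N_E(n,\kappa)\ge n/3$.

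If $\kappa<40n^{1-1/p}$, this gives $N_E(n,\kappa)\ge n^{1/p}\kappa/120$. Otherwise (3.7), with $m=\lfloor\kappa/(40n^{1-1/p})\rfloor$, gives $N_E(n,\kappa)\ge n^{1/p}\kappa/480$. In both cases $n+n^{1/p}\kappa\le483\,N_E(n,\kappa)$. □

Subspaces inherit type, so Theorems 3.1 and 3.2 give (1.2). Letting $p$ tend to $p_E$, or taking $p=1$ if $p_E=1$, we recover the type from the complexity.

**Corollary 3.1.** *For every infinite-dimensional Banach space $E$,*
$$\lim_{n\to\infty}\frac{\log N_E(n,n)}{\log n}=1+\frac1{p_E}.$$
*If $p_E=1$, then $N_E(n,\kappa)\ge n\kappa/500$ for all $n\ge1$ and $\kappa\ge2$.*

We next return to the viscosity limit studied in [17].

**Corollary 3.2.** *In addition to the hypotheses of Theorem 3.1, let $E$ be uniformly smooth. Let $f:C\to C$ be a $\beta$-contraction, and let $D$ be so large that also $\|f(x^*)-x^*\|\le(1-\beta)D/2$. Choose $k_0\ge7$ with $4/k_0^2\le1-\beta$, and put $u_{k_0}=u$.*

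*For $k\ge k_0$, let $v_k$ be the output of the method started at $u_k$, with $\varepsilon_k=80LD2^{-k}$ and failure probability $\delta2^{-k}$. Put $u_{k+1}=f(v_k)$. Then, with probability at least $1-\delta$, every $v_k$ is an $\varepsilon_k$-solution and $\{v_k\}$ converges in norm to $\bar x=Qf(\bar x)$. Here $Q$ is the sunny nonexpansive retraction onto $(A+B)^{-1}(0)$.*

*Proof.* Suppose that $\|u_k-x^*\|\le D$ and that run $k$ succeeds. By (3.2), $\|v_k-x^*\|\le D+2D/k^2$, and so
$$\|u_{k+1}-x^*\|\le\beta D+2D/k^2+(1-\beta)D/2\le D .$$
Thus (H) is preserved, and all runs succeed with probability at least $1-\delta$. On that event, for $k>k_0$,
$$\|v_k-\bar x\|\le\beta\|v_{k-1}-\bar x\|+2D/k^2+\|J^{A+B}_{r2^k}f(\bar x)-Qf(\bar x)\| .$$
The last two terms tend to zero by Lemma 2.2. Hence $v_k\to\bar x$. □

Inverse strongly accretive operators are Lipschitz and accretive, and sums of accretive operators in a smooth space are accretive. So Corollary 3.2 covers the problem of [17, Corollary 3.1] with $p=q$, at the cost $n+n^{1/q}\kappa$ up to logarithms.

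Now let $A$ be an expectation, $Ax=\mathbb EA_\xi x$. We assume that the space in which the problem is posed is separable, that $(\xi,x)\mapsto A_\xi x$ is jointly measurable, and that independent copies of $\xi$ can be drawn. The symbol $\widetilde O$ hides a constant and a power of $\log(2\kappa/\delta)$, both depending only on $p$.

**Theorem 3.3.** *Let $E$ have type $p>1$, let* (H) *hold, and let $\kappa\ge1$ and $0<\delta\le\frac12$. Suppose that $\mathbb E\|A_\xi x-Ax\|^p\le\sigma^p$ on $C$, where $\sigma>0$. Put $\Sigma=1+T_p\sigma/\varepsilon$.*

(a) *An $\varepsilon$-solution can be found with probability at least $1-\delta$ from $\widetilde O(\kappa\Sigma^{p'})$ evaluations, each with a new sample.*

(b) *Suppose also that $\mathbb E\|A_\xi x-A_\xi y\|^p\le L^p\|x-y\|^p$ on $C$, and that each sample can be evaluated at two points. Then $\widetilde O(\Sigma^{p'}+T_p\kappa\Sigma^{p'-1})$ evaluations suffice.*

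*Proof.* In the proof of Theorem 3.1, perform each refresh by Lemma 2.3, with $Z=A_\xi z_h$, $a=Az_h$, $b=\sigma$, accuracy $\theta_h$ and failure probability $\delta/K$. A refresh now succeeds if it attains this accuracy. Estimate (3.5) is unchanged.

Since $\theta_h\ge LD2^{-k}/(4k^3)\ge\varepsilon/(640k^3)$, a refresh costs at most $\ell n$ evaluations, where now
$$n=\big\lceil(15360\,T_pk^3\sigma/\varepsilon)^{p'}\big\rceil=\widetilde O(\Sigma^{p'}).$$
For (a), take $\nu=0$. No differences are sampled, and the cost is at most $K\ell n$. For (b), choose $\nu$ as in Step 4 of that proof. The cost is at most $\ell$ times (3.6), and $p'/p=p'-1$. □

**Corollary 3.3.** *Let $E$ be infinite-dimensional. Consider the problems in its separable closed subspaces that satisfy* (H) *with $L=D=1$, and for which every $A_\xi$ is 1-Lipschitz and $\|A_\xi x-Ax\|\le1$. Allow samples to be reused, and require success probability $2/3$.*

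*If $p_E>1$, the optimal worst-case number of evaluations is $\varepsilon^{-p_E/(p_E-1)+o(1)}$ as $\varepsilon\to0$. If $p_E=1$ and $\varepsilon\le1/40$, no finite number of evaluations suffices for all these problems.*

*Proof.* The upper bound is Theorem 3.3(b), with $p$ tending to $p_E$.

For the lower bound, put $p=p_E$ and use the operators of Theorem 3.2 with $m=1$ and $\xi$ uniform on $\{1,\dots,n\}$. There $\|U_ix\|\le1$, so $\|A_ix-Ax\|\le2n^{1-1/p}\le LD$. After scaling to $L=D=1$, these problems belong to the present class. A sampling method can be simulated by one that chooses its indices. So the proof of (3.7) shows that more than $n/6$ evaluations are needed whenever $40n^{1-1/p}\le1/\varepsilon$. Take $n=\lfloor(40\varepsilon)^{-p'}\rfloor$ if $p>1$, and any $n$ if $p=1$. □

The last result concerns fixed points. Its second part uses erasure noise, as in [1, 3], and places no restriction on the form of the iterates.

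**Theorem 3.4.** *Let $F=\mathbb EF_\xi$ be a nonexpansive self-mapping of a separable Banach space $E$, with a fixed point in the closed unit ball. Suppose that $\mathbb E\|F_\xi x-Fx\|^2\le1$ for all $x$. For $0<\varepsilon\le\frac14$, consider the task of finding $x$ with $\|x-Fx\|\le\varepsilon$, with probability at least $2/3$.*

(a) *If $E$ has type 2, then $\widetilde O(T_2^2\varepsilon^{-3})$ evaluations, each with a new sample, suffice. If also $\mathbb E\|F_\xi x-F_\xi y\|^2\le L_0^2\|x-y\|^2$ and samples can be evaluated at two points, then $\widetilde O((1+L_0)T_2^2\varepsilon^{-2})$ evaluations suffice.*

(b) *For some $d=O(\varepsilon^{-1}\log(1/\varepsilon))$, every method on $\ell_\infty^d$ that uses a new sample for each evaluation needs more than $\varepsilon^{-3}/64$ evaluations in the worst case. In these spaces the first bound in* (a) *is therefore optimal up to logarithms.*

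*Proof.* (a) Apply Theorem 3.3 with $A=I-F$, $B=0$, $u=0$ and $D=1$. Take $L=2$ in the first case and $L=1+L_0$ in the second.

(b) Put
$$N=\lfloor\varepsilon^{-3}/64\rfloor,\qquad m=\lfloor1/(2\varepsilon)\rfloor,\qquad M=\lceil\log_2(4(N+1)(m+1))\rceil,$$
and $d=(m+1)M$. Write $x=(x_0,\dots,x_m)$ in blocks of length $M$. Choose $v_0,\dots,v_m$ independently and uniformly in $\{-1,1\}^M$, and define
$$(Gx)_0=v_0,\qquad(Gx)_{j+1}=\phi_j(x)v_{j+1},\qquad\phi_j(x)=(1-\|x_j-v_j\|_\infty)_+ .$$
Then $G$ is nonexpansive and fixes $(v_0,\dots,v_m)$.

Let $Ax$ be $x-Gx$ with every coordinate truncated to $[-2\varepsilon,2\varepsilon]$, and put $F=I-A$. Each coordinate of $Fx$ is the median of the corresponding coordinates of $x-2\varepsilon$, $Gx$ and $x+2\varepsilon$. So $F$ is nonexpansive, with the same fixed point.

Let $\xi$ equal 1 with probability $\theta=4\varepsilon^2$ and 0 otherwise, and put $F_\xi x=x-(\xi/\theta)Ax$. Then $\mathbb EF_\xi=F$ and $\mathbb E\|F_\xi x-Fx\|^2\le4\varepsilon^2/\theta=1$.

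Suppose that $\|x-Fx\|\le\varepsilon$. Then $\|x-Gx\|\le\varepsilon$, and induction gives $\|x_j-v_j\|_\infty\le(j+1)\varepsilon$. Since $(m+1)\varepsilon<1$, a successful output has $\phi_m(x)>0$.

Fix the seed and the samples $\xi_1,\dots,\xi_N$, and let $c_t=\xi_1+\dots+\xi_t$, with $c_0=0$. Modify the $t$-th answer by replacing $\phi_j$ with zero for $j\ge c_{t-1}$. In the modified run, the $t$-th query depends only on the $v_j$ with $j<c_{t-1}$; the output again counts as query $N+1$.

The inequality $\phi_j(x)>0$ forces $x_j$ to have the sign pattern $v_j$. So the probability that, for some $t\le N+1$, the $t$-th query has $\phi_j>0$ for some $j\ge c_{t-1}$ is at most $(N+1)(m+1)2^{-M}\le\frac14$. Outside this event the two runs coincide, and success requires $c_N\ge m+1$. By Markov's inequality, this has probability at most $N\theta/(m+1)\le\frac14$. The average success probability is thus at most $\frac12$, which proves (b). □

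**Remark 3.1.** The scope of these results is as follows.

1. For general $E$, the hard problems of Theorem 3.2 live on subspaces. In an infinite-dimensional $L^p$ with $1\le p\le2$, they can be posed on the whole space: take an isometric copy of $\ell_p^d$ with a norm-one projection $P$, and replace $F_i$ by $F_iP$.
2. The summands in the lower bound are Lipschitz, and only their mean is required to be accretive. We do not claim optimality for the smaller class in which every $A_i$ is inverse strongly accretive.
3. The method uses the constants $L$, $D$, $p$ and $T_p$, and also $\sigma$ in Theorem 3.3. It stores $O(\kappa)$ vectors. The exact logarithmic factors in (1.2) remain open.
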